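\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sect}[1]{\begin{center}{\large #1}\end{center}}
\newcommand{\subsect}[1]{\begin{center}{\it #1}\end{center}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}

\begin{document}

\begin{center}
\large\bf On real and complex low-rank approximation\\
of real matrices in the Chebyshev norm
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\small In the spectral and Frobenius norms, complex factors do not improve the best low-rank approximation of a real matrix. In the Chebyshev norm they do, and we determine by how much. For $n\times n$ matrices, the largest ratio of the best real error to the best complex error of the same rank is of exact order $\sqrt{\log n}$. A gap of this order remains even if the real approximation may have almost twice the rank. In terms of the rank $r$ alone, the ratio is at most $1+\sqrt{2r}$. If real rank $\beta r$ is allowed, with any fixed $1<\beta<2$, the largest ratio is $r^{1/4}$ up to a logarithmic factor.}

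\sect{1. INTRODUCTION}

Many matrices with slowly decaying singular values can be approximated well, entry by entry, by matrices of low rank \cite{UT}. The error of such an approximation is measured in the Chebyshev norm $\|X\|_C=\max_{i,j}|x_{ij}|$. For a matrix $A\in\R^{m\times n}$ and a field $\mathbb F\in\{\R,\CC\}$, put
\begin{equation}\label{problem}
\mu_r^{\mathbb F}(A)=\min\left\{\|A-Z\|_C:\ Z\in\mathbb F^{m\times n},\ \rank Z\le r\right\}.
\end{equation}
We also use this notation when the subscript is not an integer.

Morozov, Zamarashkin and Tyrtyshnikov \cite{MZT} pose this problem with $Z=UV^T$ and complex factors $U,V$. Their optimality criteria are also given over $\CC$, while their algorithm works over $\R$. This suggests a question: how much accuracy is lost by using only real factors for a real matrix?

If one factor is fixed and real, nothing is lost, since the other can be replaced by its real part. If both are free, the two problems differ. Consider
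\[
A=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad
Z=\frac12\begin{bmatrix}1+\ii&1-\ii\\-1+\ii&1+\ii\end{bmatrix}.
\]
Here $\rank Z=1$ and $\|A-Z\|_C=1/\sqrt2$. But $\mu_1^\R(A)=1$, because every real matrix with the signs of $A$ has positive determinant. In general, passing to the real part may double the rank, and gives only
\begin{equation}\label{trivial}
\mu_{2r}^\R(A)\le\mu_r^\CC(A)\le\mu_r^\R(A).
\end{equation}

Let $\gamma(n)$ be the supremum of $\mu_r^\R(A)/\mu_r^\CC(A)$ over all $A\in\R^{n\times n}$ and $1\le r<\rank A$. Our main result is that, with absolute constants $c,C>0$,
\begin{equation}\label{main}
c\sqrt{\log n}\le\gamma(n)\le C\sqrt{\log n},\qquad n\ge2.
\end{equation}
The upper bound needs no additional rank. The lower bound holds even for real approximations of rank $(2-\eps)r$, so the factor $2$ in (\ref{trivial}) cannot be reduced at the price of any constant factor in the error. We also obtain bounds that do not depend on the size of the matrix. For fixed $1<\beta<2$ and all large $r$,
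\begin{equation}\label{main2}
c_\beta\,\frac{r^{1/4}}{\log r}\le\sup_{\rank A>r}\frac{\mu_{\beta r}^\R(A)}{\mu_r^\CC(A)}\le C_\beta\, r^{1/4}.
\end{equation}
For $\beta=1$ we prove the same lower bound and the upper bound $1+\sqrt{2r}$.

Section~2 describes earlier work. Section~3 lists the tools we use and restates the complex problem in real terms. The upper bounds are proved in Section~4 and the lower bounds in Section~5. Section~6 sums up and says what remains open.

\sect{2. EXISTING RESULTS}

The complexity of problem (\ref{problem}) and algorithms for it are studied over $\R$ in \cite{GS,MSZ,MZO}. We know of no work that compares the two fields. An upper bound is, however, implicit in the theory of skeleton approximation, because such approximations of a real matrix are real. The argument of Goreinov and Tyrtyshnikov \cite{GT} gives the ratio $(r+1)^2$. Osinsky and Zamarashkin \cite{OZ} construct an approximation of rank $r$ in which each entry of the error is at most $2\sigma_{r+1}(\widehat A)$, for some submatrix $\widehat A$ with at most $2r$ rows and columns (see also the proof of Theorem~4 in \cite{U2}). Since $\sigma_{r+1}(\widehat A)\le2r\mu_r^\CC(A)$, this yields
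\[
\mu_r^\R(A)\le4r\,\mu_r^\CC(A).
\]
Ullrich's recent bound of approximation numbers by $e(r+1)$ times the Hilbert numbers \cite{U1} also leads to a factor of order $r$. His bound is sharp in order, so comparison with Hilbert numbers alone cannot give less. We know of no earlier example showing that the ratio is unbounded.

The analogous question for rational approximation on an interval is classical. For real functions and approximants of type $(m,n)$, the infimum of the ratio of the complex error to the real error is $1/2$ for $1\le n\le m+1$ \cite{Lev}, $1/3$ for $n=m+2$ \cite{RV}, and $0$ for $n\ge m+3$ \cite{TG}.

The closest work in method is that of Szarek \cite{Sz}. Developing Gluskin's technique \cite{Gl}, he constructed real normed spaces of dimension $2r$ whose distance from every space with a complex structure is of order $\sqrt r$. In Section~5.2 we use the same scheme: a very small probability for one operator is combined with a net of operators. These results concern linear operators on a fixed space, and they do not apply to (\ref{problem}) directly. The reason is that the rows and columns of an approximation need not satisfy the linear relations that hold among the rows and columns of $A$. Section~5.1 deals with this difficulty.

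Our upper bounds use weights on rows and columns in the spirit of Lewis \cite{Lew}, Wedderburn's rank reduction formula, and the Johnson--Lindenstrauss projection. The last is a standard tool in entrywise approximation \cite{ALSV,UT}.

\sect{3. PRELIMINARIES}

We write $|x|$ for the Euclidean length and $\sigma_1\ge\sigma_2\ge\dots$ for singular values. The spectral, Frobenius and Schatten norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$, and $\langle X,Y\rangle=\tr XY^T$. Recall that $\|X\|_{S_1}=\max\langle X,O\rangle$ over orthogonal $O$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. A Gaussian vector or matrix has independent $N(0,1)$ entries.

\subsect{3.1. Probabilistic and geometric tools}

Let $g$ be a Gaussian vector, $0\le\lambda_l\le1$ and $v=\sum\lambda_l$. Lemma~1 of \cite{LM} gives
\begin{equation}\label{chi}
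\PP\left(\Big|\sum\lambda_lg_l^2-v\Big|>\theta v\right)\le2e^{-\theta^2v/16},\qquad0<\theta\le1.
\end{equation}
We also use the following standard facts (see \cite{Pis,Ver}).
\begin{enumerate}
\item A Gaussian $d\times d$ matrix $T$ satisfies $\E\|T\|_2\le2\sqrt d$ and $\PP(\|T\|_2>3\sqrt d)\le e^{-d/2}$.
\item (Gaussian concentration.) If $f$ is $L$-Lipschitz and $\PP(f(g)\ge a)\ge1/2$, then $\PP(f(g)\le a-u)\le e^{-u^2/(2L^2)}$ for $u>0$.
\item (Sudakov.) Let $w(\mathcal B)=\E\max_{x\in\mathcal B}\langle g,x\rangle$ be the Gaussian width of a compact set $\mathcal B$. Then $\mathcal B$ contains a Euclidean $\rho$-net with at most $\exp(Cw(\mathcal B)^2/\rho^2)$ points.
\item (McDiarmid.) Suppose that a function of $M$ independent variables changes by at most $a$ when one variable is changed. Then it exceeds its mean by more than $u$ with probability at most $e^{-2u^2/(Ma^2)}$.
\end{enumerate}

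The next two theorems are needed only for (\ref{main2}).

\begin{theorem}\label{kconv}
(Pisier \cite[Chapter 2]{Pis}). Let $V$ be a real normed space of dimension $d$, let $\xi\in\R^b$ be Gaussian, and let $f:\R^b\to V$ be measurable with $\|f\|\le1$. Put $f_l=\E\,\xi_lf(\xi)$. Then $\E\|\sum_l\xi_lf_l\|\le C\log(d+1)$.
\end{theorem}

\begin{theorem}\label{ellipsoid}
(Pisier \cite[Chapter 7]{Pis}). Every origin-symmetric convex body in $\R^d$ has an invertible linear image $K$ with the following property. For each $1\le k\le d$ there are subspaces $H,H'$ of codimension less than $k$ such that $|x|\le Cd/k$ on $K\cap H$ and on $K^\circ\cap H'$. Here $K^\circ$ is the polar body.
\end{theorem}

\subsect{3.2. Admissible triples}

{\bf Definition 1.} Real matrices $P\in\R^{m\times2r}$, $J\in\R^{2r\times2r}$ and $Q\in\R^{n\times2r}$ form an admissible triple if $J^2=-I$ and $\|PQ^T\|_C\le1$.

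\begin{statement}\label{triple}
Every admissible triple satisfies $\mu_r^\CC(PJQ^T)\le1$. Conversely, if $A$ is real and $\mu_r^\CC(A)\le1$, then $\|A-PJQ^T\|_C\le1$ for some admissible triple.
\end{statement}
\begin{proof}
The matrix $J$ is diagonalizable, with eigenvalues $\pm\ii$ of multiplicity $r$ each. Hence $P(J+\ii I)Q^T$ has rank at most $r$, and it differs from $PJQ^T$ by $\ii PQ^T$.

Conversely, let $\|A-Z\|_C\le1$, where $Z=(U_1+\ii U_2)(V_1+\ii V_2)^T$ and the real matrices $U_l,V_l$ have $r$ columns. Put
\[
P=\begin{bmatrix}U_1&U_2\end{bmatrix},\qquad Q=\begin{bmatrix}V_2&V_1\end{bmatrix},\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
Then $Z=PJQ^T+\ii PQ^T$. It remains to take the real and imaginary parts of $A-Z$.
\end{proof}

{\bf Note 1.} Appending the rows of $\delta I$ to both $P$ and $Q$ preserves admissibility if $\delta>0$ is small. So, after adding rows that are deleted at the end, we may assume that $P$ and $Q$ have rank $2r$.

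\sect{4. ON THE PROBLEM OF REPLACING COMPLEX FACTORS\\ BY REAL ONES}

\subsect{4.1. A balanced decomposition}

Since $J^{-1}=-J$, the singular values of $J$ form reciprocal pairs in every basis. We choose a basis in which the rows of $P$ and $Q$ are short in a norm determined by these singular values.

\begin{lemma}\label{balance}
For every admissible triple and every $\tau>1$ there is a real decomposition
\begin{equation}\label{decomp}
PJQ^T=F_1\Lambda^{-1}G_1^T+F_2G_2^T,\qquad\Lambda=\diag(\lambda_1,\dots,\lambda_r),\quad0<\lambda_l\le1,
\end{equation}
in which $F_1,F_2,G_1,G_2$ have $r$ columns and all rows of $[F_1\ F_2]$ and $[G_1\ G_2]$ have squared length at most $\tau\sqrt{2v}$, where $v=\tr\Lambda$.
\end{lemma}
\begin{proof}
By Note~1, assume that $P$ and $Q$ have rank $2r$. Denote their rows by $p_i^T$ and $q_j^T$. For probability vectors $\alpha'\in\R^m$ and $\beta'\in\R^n$, put
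\[
\alpha_i=\frac{\alpha_i'}\tau+\frac{1-1/\tau}m,\qquad\beta_j=\frac{\beta_j'}\tau+\frac{1-1/\tau}n,\qquad
\Sigma_P=\sum_i\alpha_ip_ip_i^T,\qquad\Sigma_Q=\sum_j\beta_jq_jq_j^T.
\]
Both matrices are positive definite. Define a positive definite matrix $S$ by
\[
S^2=\Sigma_P^{-1/2}\big(\Sigma_P^{1/2}\Sigma_Q\Sigma_P^{1/2}\big)^{1/2}\Sigma_P^{-1/2}.
\]
Then $S\Sigma_PS=S^{-1}\Sigma_QS^{-1}$. This common value $\Sigma$ satisfies
\begin{equation}\label{sigma}
\|\Sigma\|_F^2=\tr\Sigma_P\Sigma_Q=\sum_{i,j}\alpha_i\beta_j(p_i^Tq_j)^2\le1.
\end{equation}
The matrix $\widetilde J=S^{-1}JS$ has inverse $-\widetilde J$. Its singular value decomposition can therefore be written as
\[
\widetilde J=U\diag(D^{-1},D)V^T,
\]
where $D$ is diagonal of order $r$ with diagonal entries in $(0,1]$. Put $\Lambda=D^2$ and
\[
\Psi=U\diag(D,D)U^T,\qquad\Psi'=V\diag(D,D)V^T.
\]
Then $\|\Psi\|_F=\|\Psi'\|_F=\sqrt{2v}$. Moreover, $\Psi=\psi(\widetilde J\widetilde J^T)$ and $\Psi'=\psi(\widetilde J^T\widetilde J)$, where $\psi(x)=\min(x,1/x)^{1/2}$. Hence the nonnegative numbers
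\[
a_i=p_i^TS\Psi Sp_i,\qquad b_j=q_j^TS^{-1}\Psi'S^{-1}q_j
\]
depend continuously on $(\alpha',\beta')$.

Assign to $(\alpha',\beta')$ the set of all pairs of probability vectors supported on the indices that maximize $a_i$ and $b_j$, respectively. This map has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. At the fixed point, (\ref{sigma}) gives
\[
\max_ia_i=\sum_i\alpha_i'a_i\le\tau\sum_i\alpha_ia_i=\tau\tr\Psi\Sigma\le\tau\sqrt{2v},
\]
and the same bound holds for $\max_jb_j$. Finally, take
\[
[F_1\ F_2]=PSU\diag(D,D)^{1/2},\qquad[G_1\ G_2]=QS^{-1}V\diag(D,D)^{1/2}.
\]
The squared lengths of the rows are $a_i$ and $b_j$, and (\ref{decomp}) follows from $PJQ^T=(PS)\widetilde J(QS^{-1})^T$.
\end{proof}

\subsect{4.2. Real approximation of the same rank}

Discarding the second term of (\ref{decomp}) causes an error of order $\sqrt v$. When $v$ is large we can do better. We lower the rank of the first term by a number proportional to $v$, and spend the released rank on a random projection of the whole remainder.

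\begin{theorem}\label{upper}
For every $A\in\R^{m\times n}$ and every integer $r\ge1$,
\[
\mu_r^\R(A)\le\left(1+\min\left\{\sqrt{2r},\ 360\sqrt{\log(8mn)}\right\}\right)\mu_r^\CC(A).
\]
\end{theorem}
\begin{proof}
By homogeneity and Statement~\ref{triple}, it suffices to bound $\mu_r^\R(PJQ^T)$ by the minimum in braces for every admissible triple. In Lemma~\ref{balance} we have $v\le r$ and $\|F_2G_2^T\|_C\le\tau\sqrt{2v}$. Letting $\tau\to1$ gives the bound $\sqrt{2r}$.

Now take $\tau=\sqrt2$, so that the rows have squared length at most $2\sqrt v$, and put $L=\log(8mn)$. If $v\le32000L$, then $2\sqrt v\le360\sqrt L$ and we are done. Otherwise put $k=\lfloor v/1000\rfloor$. Then $r\ge k\ge v/2000\ge16L$.

1) Let $\Gamma$ be a Gaussian $r\times k$ matrix and let $N=\Gamma^T\Lambda\Gamma$. The unit sphere of $\R^k$ has a $1/4$-net with at most $9^k$ points. Apply (\ref{chi}) with $\theta=1/4$ to $z^TNz$ for each $z$ in this net. We obtain
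\[
\|N-vI\|_2\le2\max_z|z^TNz-v|\le v/2
\]
outside an event of probability $2\cdot9^ke^{-v/256}\le2e^{-v/1000}<1/2$. By (\ref{chi}) with $\theta=1$, every row $f^T$ of $F_1$ and $G_1$ satisfies $|\Gamma^Tf|^2\le2k|f|^2$, outside an event of probability $2(m+n)e^{-L}\le1/2$. Fix $\Gamma$ with both properties. Then
\[
|N^{-1/2}\Gamma^Tf|^2\le\frac{4k}v|f|^2\le|f|^2
\]
for all these rows. Therefore the rows of
\[
X=[F_1\Gamma N^{-1/2}\ \ F_2],\qquad Y=[G_1\Gamma N^{-1/2}\ \ G_2]
\]
still have squared length at most $2\sqrt v$, and
\begin{equation}\label{wedderburn}
PJQ^T=F_1\left(\Lambda^{-1}-\Gamma N^{-1}\Gamma^T\right)G_1^T+XY^T.
\end{equation}
The matrix in parentheses annihilates the $k$ linearly independent columns of $\Lambda\Gamma$. So the first term has rank at most $r-k$.

2) Let $x_i^T$ and $y_j^T$ be the rows of $X$ and $Y$. Let $\sqrt k\,\Omega$ be a Gaussian $k\times(k+r)$ matrix, and put $\theta=4\sqrt{L/k}\le1$. By (\ref{chi}), with probability at least $1-4mne^{-L}=1/2$, the matrix $\Omega$ preserves the squared lengths of all $2mn$ vectors $x_i\pm y_j$ up to relative error $\theta$. By polarization,
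\[
|x_i^T\Omega^T\Omega y_j-x_i^Ty_j|\le\frac\theta2\left(|x_i|^2+|y_j|^2\right)\le8\sqrt{Lv/k}\le360\sqrt L.
\]
Replacing $XY^T$ by $X\Omega^T\Omega Y^T$ in (\ref{wedderburn}) gives the required real matrix of rank at most $r$.
\end{proof}

\subsect{4.3. Real approximation of slightly larger rank}

\begin{theorem}\label{upper2}
For every real matrix $A$ and all integers $1\le k\le r$,
\[
\mu_{r+k}^\R(A)\le C\,\frac rk\,r^{1/4}\mu_r^\CC(A).
\]
\end{theorem}
\begin{proof}
Again it suffices to approximate $PJQ^T$ for an admissible triple, and we may assume that $\rank Q=2r$. Let $K$ be the convex hull of the vectors $\pm q_j$, so that $p_i\in K^\circ$. The substitution $(P,J,Q)\mapsto(PT^{-1},TJT^{-1},QT^T)$ preserves admissibility and the product $PJQ^T$, and replaces $K$ by $TK$. We may thus assume that $K$ is as in Theorem~\ref{ellipsoid}, with subspaces $H$ and $H'$.

By John's theorem there is an invertible matrix $S$ such that
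\[
|S^{-1}q|\le(2r)^{1/4}\quad(q\in K),\qquad|S^Tp|\le(2r)^{1/4}\quad(p\in K^\circ).
\]
Since $(S^{-1}J)(JS)=-I$, we have $\sigma_{r+1}(S^{-1}J)\,\sigma_r(JS)=1$. Hence $\sigma_{r+1}(S^{-1}J)\le1$ or $\sigma_{r+1}(JS)\le1$.

In the first case, $|S^{-1}Jx|\le|x|$ on a subspace of codimension $r$. Its intersection $H_0$ with $H$ has codimension less than $r+k$. For $x\in K\cap H_0$,
\[
|p_i^TJx|\le|S^Tp_i|\,|S^{-1}Jx|\le C\,\frac rk\,r^{1/4}.
\]
By the Hahn--Banach theorem, $J^Tp_i=z_i+y_i$, where $z_i\perp H_0$ and $|y_i^Tx|$ obeys the same bound on all of $K$. The matrix with entries $z_i^Tq_j$ has rank less than $r+k$ and gives the required approximation.

In the second case, use $|x^TJq_j|\le|(JS)^Tx|\,|S^{-1}q_j|$ and repeat the argument with $K^\circ$ and $H'$, exchanging rows and columns.
\end{proof}

\sect{5. ON MATRICES FOR WHICH COMPLEX FACTORS ARE BETTER}

Our examples have the form $A=PJQ^T$, where $P$ and $Q$ are built from sign vectors. We first show that an accurate real approximation of $A$ produces a real matrix $B$, lying in a set of small Gaussian width, for which $J-B$ has low rank. We then choose $J$ so that no such $B$ exists.

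\subsect{5.1. The linear part of a low-rank error}

{\bf Definition 2.} Let $t>0$. A matrix $X\in\{-1,1\}^{M\times b}$ is called a $t$-system if it has a real left inverse $W$ such that
\[
\|WRW^T\|_{S_1}\le\frac{\sqrt b}t\,\|R\|_C\qquad\text{for all }R\in\R^{M\times M}\text{ with }\rank R\le2b^2.
\]

We construct two such systems. The first has a large $t$, and the second has few rows.

\begin{lemma}\label{cube}
For $b\ge2$, the matrix $X$ whose rows are all $2^b$ sign vectors is a $t$-system with $t=c\sqrt b/\log b$.
\end{lemma}
\begin{proof}
Take $W=2^{-b}X^T$. Let $\|R\|_C=1$ and $\rank R\le2b^2$, and index the rows and columns of $R$ by sign vectors. Apply Theorem~\ref{kconv} to the column space of $R$ with the norm $\|\cdot\|_\infty$, taking for $f(\xi)$ the column with index $\sign\xi$. Since $\E(\xi\mid\sign\xi=x)=\sqrt{2/\pi}\,x$, the vectors $f_l$ are the columns of $\sqrt{2/\pi}\,RW^T$. Thus
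\[
\E\|RW^T\xi\|_\infty\le C\log b.
\]
Let $O$ be orthogonal. The vector $\zeta=O\xi$ is Gaussian, and the left-hand side is at least
\[
\E\,(RW^TO^T\zeta)_{\sign\zeta}=\sqrt{2/\pi}\;2^{-b}\sum_x(RW^TO^Tx)_x=\sqrt{2/\pi}\,\langle WRW^T,O\rangle.
\]
It remains to maximize over $O$.
\end{proof}

\begin{lemma}\label{sample}
For all large $b$ there is a $t$-system with $M=b^{19}$ rows and $t=\frac1{36}\sqrt{\log b}$.
\end{lemma}
\begin{proof}
We split the scalar product into a kernel with small mean absolute value and a kernel with small Schatten norm. The first correlates weakly with every bounded matrix, and the second with every bounded matrix of low rank.

1) Let $\xi,\zeta$ be independent and uniform on the sphere of radius $\sqrt b$ in $\R^b$, and put $g=\xi^T\zeta/\sqrt b$. Then $g$ is distributed as a coordinate of $\xi$, and $\E g^2=1$. Its density is $c_b(1-u^2/b)^{(b-3)/2}$ with $c_b\to(2\pi)^{-1/2}$, which is at least $ce^{-u^2}$ for $u^2\le b/2$. Put $s=\frac13\sqrt{\log b}$ and $z=\E\,|g|(|g|-s)_+$. For large $b$,
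\[
1\ge z\ge\PP(s+1\le|g|\le s+2)\ge ce^{-(s+2)^2}\ge b^{-1/8}.
\]
Define the odd functions
\[
\varphi(u)=z^{-1}(|u|-s)_+\sign u,\qquad h(u)=\varphi(u)-u.
\]
Both are $b^{1/8}$-Lipschitz, and hence bounded by $b$ on $[-\sqrt b,\sqrt b]$. Since $\E\,g\varphi(g)=1$ and $\varphi$ vanishes on $[-s,s]$, we have
\[
\E|\varphi(g)|\le1/s,\qquad\E\,gh(g)=0,\qquad\E\,h(g)^2=\E\,\varphi(g)^2-1\le b^{1/4}.
\]
Let $\mathcal H$ be the integral operator with kernel $h(\xi^T\zeta/\sqrt b)$, taken with respect to the uniform probability measure on the sphere. By the Funk--Hecke theorem, it acts as a scalar on the spherical harmonics of each degree. The scalar is zero in even degrees because $h$ is odd, and in degree one because $\E\,gh(g)=0$. In each degree at least three the harmonics have dimension at least $\binom b3$. Therefore
\[
\tr\mathcal H^4\le\frac{(\tr\mathcal H^2)^2}{\binom b3}=\frac{(\E\,h(g)^2)^2}{\binom b3}\le7b^{-5/2}.
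\]

2) Let $\Xi$ be an $M\times b$ matrix whose rows are independent copies of $\xi^T$. For orthogonal $O$ put $G_O=\Xi O\Xi^T/\sqrt b$, and let $\varphi(G_O)$ and $h(G_O)=(h_{ij})$ be defined entrywise. Consider
\[
\Phi_1(O)=\frac1{M^2}\sum_{i,j}|\varphi(G_O)_{ij}|,\qquad
\Phi_2(O)=\frac{\|h(G_O)\|_{S_4}^4}{M^4}=\frac1{M^4}\sum_{i,i',j,j'}h_{ij}h_{i'j}h_{i'j'}h_{ij'}.
\]
Both are averages of terms bounded in absolute value by $b^4$. By rotation invariance, the terms with distinct indices have expectations $\E|\varphi(g)|$ and $\tr\mathcal H^4$, respectively. The other terms form a fraction at most $6/M$.

Changing one row of $\Xi$ changes either average by at most $8b^4/M$. So for fixed $O$ and $l=1,2$, McDiarmid's inequality gives
\[
\PP\left(\Phi_l(O)>\E\Phi_l(O)+b^{-4}\right)\le e^{-M/(32b^{16})}=e^{-b^3/32}.
\]
Both averages are $4b^4$-Lipschitz in $O$ with respect to the spectral norm. In this norm the orthogonal group has a $b^{-8}$-net with at most $(3b^8)^{b^2}$ elements. A union bound over the net shows that, with probability tending to one,
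\begin{equation}\label{uniform}
\Phi_1(O)\le2/s,\qquad\Phi_2(O)\le16b^{-5/2}\qquad\text{for all orthogonal }O.
\end{equation}

Put $X=\sign\Xi$. The matrix $M^{-1}\Xi^TX$ has mean $(\E|g|)I$, where $\E|g|\to\sqrt{2/\pi}$. Its mean squared Frobenius distance from this mean is at most $b^2/M$. We can therefore fix $\Xi$ so that (\ref{uniform}) holds and $\|(\Xi^TX)^{-1}\|_2\le2/M$. Take the left inverse $W=(\Xi^TX)^{-1}\Xi^T$.

3) Let $\|R\|_C=1$ and $\rank R\le2b^2$. Then $\|R\|_{S_{4/3}}\le(2b^2)^{1/4}\|R\|_F\le(2b^2)^{1/4}M$. By (\ref{uniform}) and H\"older's inequality for Schatten norms,
\[
\langle R,G_O\rangle=\langle R,\varphi(G_O)\rangle-\langle R,h(G_O)\rangle\le\frac{2M^2}s+(2b^2)^{1/4}M\cdot2Mb^{-5/8}\le\frac{3M^2}s
\]
for large $b$. Since $\langle\Xi^TR\,\Xi,O\rangle=\sqrt b\,\langle R,G_O\rangle$, we conclude that
\[
\|WRW^T\|_{S_1}\le\frac4{M^2}\|\Xi^TR\,\Xi\|_{S_1}\le\frac{12\sqrt b}s=\frac{\sqrt b}t.\qedhere
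\]
\end{proof}

\subsect{5.2. Choice of the matrix $J$}

The single complex matrix $\ii I$ halves the rank of every real $J$ with $J^2=-I$. The next lemma shows that even a large family of real matrices cannot do the same.

\begin{lemma}\label{generic}
For every $0<\eps<1$ there are $\eta>0$ and $d_0$ with the following property. Let $d\ge d_0$ be even, and let $\mathcal B\subset\R^{d\times d}$ be a compact set with $w(\mathcal B)\le\eta d^{3/2}$. Then there is a real matrix $J$ such that $J^2=-I$ and
\[
\rank(J-B)>(1-\eps)d\qquad\text{for all }B\in\mathcal B.
\]
\end{lemma}
\begin{proof}
Let $J_0$ be block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. We look for $J$ in the form $T^{-1}J_0T$, where $T$ is Gaussian. For a real matrix $B$ put
\[
D_B=(I+B^TB)^{-1/2},\qquad N_B=(J_0T-TB)D_B.
\]
Let $\Delta_B(T)$ be the Frobenius distance from $N_B$ to the matrices of rank at most $(1-\eps)d$. Since $\|D_B\|_2\le1$ and $\|BD_B\|_2\le1$, the function $\Delta_B$ is $2$-Lipschitz and $\|N_B\|_2\le2\|T\|_2$.

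1) Fix $B$. The rows of $N_B$ form independent pairs
\[
x=(t_2-t_1B)D_B,\qquad y=(-t_1-t_2B)D_B,
\]
where $t_1,t_2$ are the corresponding rows of $T$. Direct calculation gives
\[
\E\,x^Tx=\E\,y^Ty=I,\qquad\E\,x^Ty=D_B(B^T-B)D_B.
\]
The last matrix is skew-symmetric. Hence each of the four real vectors $x$, $y$ and $(x\pm y)/\sqrt2$ is a Gaussian vector with identity covariance.

Choose an even $k$ with $(1-\eps/2)d\le k\le(1-\eps/4)d$. For each of the first $k/2$ pairs, condition on the preceding rows and project onto the orthogonal complement of their span. This complement has dimension $\ell\ge\eps d/4$. By (\ref{chi}), outside an event of probability $8e^{-\ell/1600}$, the four projected vectors have squared lengths in $[0.9\ell,1.1\ell]$. The scalar product of the projections of $x$ and $y$ is then at most $0.1\ell$ in absolute value. So their Gram determinant is at least $0.8\ell^2\ge(\eps d/5)^2$.

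The product of these determinants is the Gram determinant of the first $k$ rows, which is at most $\prod_{l\le k}\sigma_l(N_B)^2$. Put $u_l=\sigma_l(N_B)^2/(36d)$. If $d$ is large in terms of $\eps$, then with probability at least $1/2$ all these estimates hold and $\|T\|_2\le3\sqrt d$. In that case
\[
1\ge u_1\ge u_2\ge\dots,\qquad u_1\cdots u_k\ge(\eps/180)^d.
\]
For $l\le(1-3\eps/4)d$ we get $u_l^{\eps d/4}\ge u_l\cdots u_k\ge(\eps/180)^d$. Consequently
\[
\Delta_B(T)^2=\sum_{l>(1-\eps)d}\sigma_l(N_B)^2\ge36d\left(\frac{\eps d}4-1\right)\left(\frac\eps{180}\right)^{4/\eps}\ge4\delta^2d^2,
\]
where $\delta=\sqrt\eps\,(\eps/180)^{2/\eps}$. Gaussian concentration now gives, for every real $B$,
\begin{equation}\label{small}
\PP(\Delta_B(T)\le\delta d)\le e^{-\delta^2d^2/8}.
\end{equation}

2) By Sudakov's inequality, $\mathcal B$ has a $(\delta\sqrt d/3)$-net in the Frobenius norm with at most $\exp(C\eta^2d^2/\delta^2)$ elements. Choose $\eta$ so that this number is at most $e^{\delta^2d^2/16}$. By (\ref{small}), for large $d$ there is an invertible $T$ such that $\|T\|_2\le3\sqrt d$ and $\Delta_{B_0}(T)>\delta d$ for all $B_0$ in the net. Put $J=T^{-1}J_0T$.

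Given $B\in\mathcal B$, let $B_0$ be the nearest point of the net. Then
\[
\|N_{B_0}-T(J-B)D_{B_0}\|_F=\|T(B-B_0)D_{B_0}\|_F\le\delta d<\Delta_{B_0}(T).
\]
Hence $T(J-B)D_{B_0}$ has rank greater than $(1-\eps)d$, and so does $J-B$.
\end{proof}

\subsect{5.3. The construction}

\begin{lemma}\label{assemble}
Let $\eps,\eta,d_0$ be as in Lemma~\ref{generic}, and let $b$ be even with $b^2\ge d_0$. If there is a $t$-system of size $M\times b$, then there is a real square matrix $A$ of order $bM$ such that
\[
\mu^\CC_{b^2/2}(A)\le1,\qquad\mu^\R_{(1-\eps)b^2}(A)>\eta t/2.
\]
\end{lemma}
\begin{proof}
Let $X$ be the $t$-system and $W$ its left inverse from Definition~2. Put $d=b^2$, and let $S$ be the symmetric permutation matrix of order $d$ defined by $S(x\otimes y)=y\otimes x$. Take
\[
P=I_b\otimes X,\qquad Q=PS.
\]
The rows of $P$ and $Q$ have the form $e_i\otimes x$ and $y\otimes e_j$, where $x$ and $y$ are rows of $X$. Their scalar product is $y_ix_j=\pm1$, so $\|PQ^T\|_C=1$.

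Partition matrices of order $d$ into $b^2$ blocks of order $b$. Let $\mathcal B_0$ consist of the real matrices all of whose blocks have $S_1$ norm at most $\eta\sqrt b/2$, and let $\mathcal B=\{BS:B\in\mathcal B_0\}$. The spectral norm is dual to the $S_1$ norm, and its mean for a Gaussian block is at most $2\sqrt b$. Therefore
\[
w(\mathcal B)=w(\mathcal B_0)\le b^2\cdot\frac{\eta\sqrt b}2\cdot2\sqrt b=\eta d^{3/2}.
\]
Take $J$ from Lemma~\ref{generic} and put $A=PJQ^T=PJSP^T$. By Statement~\ref{triple}, $\mu_{d/2}^\CC(A)\le1$.

Suppose that a real matrix $Z$ of rank at most $(1-\eps)d$ satisfies $\|A-Z\|_C\le\eta t/2$. Put $\widetilde W=I_b\otimes W$, so that $\widetilde WP=I$, and consider
\[
B=\widetilde W(A-Z)\widetilde W^T=JS-\widetilde WZ\widetilde W^T.
\]
Each block of $B$ equals $WRW^T$, where $R$ is an $M\times M$ block of $A-Z$. Since $\rank R\le\rank A+\rank Z\le2b^2$, Definition~2 shows that $B\in\mathcal B_0$. But
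\[
J-BS=\widetilde WZ\widetilde W^TS
\]
has rank at most $(1-\eps)d$. This contradicts the choice of $J$.
\end{proof}

\begin{theorem}\label{lower}
For every $0<\eps<1$ there is $c_\eps>0$ such that the following holds.
\begin{enumerate}
\item For all large $n$ there are $A\in\R^{n\times n}$ and an integer $r\ge1$ with
\[
\mu_r^\CC(A)\le1,\qquad\mu_{(2-\eps)r}^\R(A)\ge c_\eps\sqrt{\log n}.
\]
\item For all large $r$ there is a real matrix $A$ with
\[
\mu_r^\CC(A)\le1,\qquad\mu_{(2-\eps)r}^\R(A)\ge c_\eps\,\frac{r^{1/4}}{\log r}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{assemble} with $\eps/4$ in place of $\eps$.

For the first claim, let $b$ be the largest even integer with $b^{20}\le n$. Take $r=b^2/2$ and the system of Lemma~\ref{sample}. Pad the resulting matrix with zero rows and columns, which does not change the quantities (\ref{problem}).

For the second claim, let $b$ be the largest even integer with $b^2\le2r$, and take the system of Lemma~\ref{cube}. In both cases $b^2/2\le r$ and, for large $b$, $(2-\eps)r\le(1-\eps/4)b^2$. The claims follow because the errors (\ref{problem}) do not increase with the rank.
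\end{proof}

In these examples $\rank A>r$, so $\mu_r^\CC(A)>0$. Theorems~\ref{upper} and~\ref{lower} therefore prove (\ref{main}); for bounded $n$ it is enough that $\gamma(n)\ge1$. Theorem~\ref{upper2} with $k=\lfloor(\beta-1)r\rfloor$ and Theorem~\ref{lower} with $\eps=2-\beta$ prove (\ref{main2}).

{\bf Note 2.} Theorem~\ref{lower} has a consequence that involves only real matrices. If $Z_1+\ii Z_2$ has rank $r$, then $\left[\begin{smallmatrix}Z_1&-Z_2\\Z_2&Z_1\end{smallmatrix}\right]$ has rank $2r$. So, for the matrix of the first claim, $\diag(A,A)$ has a real approximation of rank at most $2r$ with error at most $1$. A single copy of $A$ needs almost the same rank even for an error of order $\sqrt{\log n}$.

\sect{6. CONCLUSION}

Restricting the Chebyshev approximation problem to real factors can increase the error for a real $n\times n$ matrix by a factor of order $\sqrt{\log n}$, and by no more. Doubling the rank removes the loss, whereas multiplying it by a smaller constant does not change its worst-case order. Since $\mu_r^{\mathbb F}(A)$ is the Kolmogorov width of the set of columns of $A$ in $\ell_\infty^m(\mathbb F)$, the same results compare the real and complex widths of finite sets of real vectors.

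The dependence on the rank alone is not completely determined. With a fixed proportion of additional rank, less than $r$, the exponent is $1/4$. With no additional rank we have shown only that the largest ratio lies between $cr^{1/4}/\log r$ and $1+\sqrt{2r}$. Our examples are random and very large, and it would be interesting to find explicit ones.

\end{document}
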